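\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\eps}{\varepsilon}

\title{Improved confidence sets for a multivariate normal mean\\
without recentering and their critical dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we ask whether the usual confidence sphere for a $p$-variate normal mean with unknown variance can be improved by changing only its shape, so that it stays centered at the observation and keeps its volume. We prove that this is possible if and only if $p\ge5$, for all confidence levels and degrees of freedom. More generally, the sphere is admissible among convex sets whose harmonic moments of degrees $1,\ldots,k-1$ about the observation vanish if and only if $p\le2k$. For $p\ge5$ we give dominating ellipsoids and find the exact range of the constant governing their elongation. In high dimensions one explicit ellipsoid centered at the observation both dominates the sphere and asymptotically attains, for all spherical normal priors with mean zero, the largest average coverage possible for any set of its volume.
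\end{abstract}

\section{Introduction}

Ever since Stein \cite{Stein62} argued that the usual confidence sphere for a multivariate normal mean should be moved toward the origin, improved confidence sets have been tied to improved point estimators. Brown \cite{Brown66} and Joshi \cite{Joshi67} proved that the sphere is inadmissible for $p\ge3$ when the variance is known, and Joshi \cite{Joshi69} proved its admissibility for $p\le2$. Hwang and Casella \cite{HC} obtained an explicit dominating sphere. Other shapes were proposed by Berger \cite{Berger}, Shinozaki \cite{Shinozaki}, Tseng and Brown \cite{TB} and Efron \cite{Efron}, and recentered spheres were optimized numerically by Abeysekera and Kabaila \cite{AK}. All of these sets are displaced from the observation. Casella and Hwang \cite{CH} review the subject and note how few of its analytic results cover unknown variance.

Carter et al.\ \cite{Carter} shaped a confidence ellipsoid by an estimate of the mean squared error (MSE) matrix of the James--Stein estimator. Hara \cite{Hara} constructed positive definite estimates of such matrices and rescaled the resulting ellipsoids to have exactly the usual volume. His ellipsoids are centered at the positive-part Stein estimator and have one distinguished axis, along the observation. For small noncentrality they covered the mean noticeably more often in his simulations than the sphere with the same center and volume. Part of the gain must therefore come from the shape. This suggests a question which, as far as we know, has not been raised. \emph{Can the shape alone produce a uniform improvement, when the center is not shrunk at all?}

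In this article we show that it can if and only if $p\ge5$. This is the first case of a hierarchy. If the set is convex and its harmonic moments of degrees $1,\ldots,k-1$ about the observation vanish, improvement is possible if and only if $p\ge2k+1$. For instance, it takes seven dimensions to improve on the sphere while keeping both its centroid and the isotropy of its second moments. We also show that in high dimensions the shape alone recovers the whole gain in average coverage under normal priors that any recentering can give.

Dimension five is known to be critical in some other problems. Johnstone \cite{Johnstone} found it in the estimation of quadratic loss, and Lu and Berger \cite{LB} and Robert and Casella \cite{RC} in the estimation of the coverage of the usual sphere; see also Fourdrinier and Wells \cite{FW}. Those results change a reported measure of accuracy and judge it by an auxiliary quadratic loss. Here the set itself changes and is judged by coverage and volume. Our admissibility proof uses the method of Blyth \cite{Blyth}, and the passage from a small perturbation to a differential inequality is in the spirit of Stein \cite{Stein56} and Brown \cite{Brown79}.

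The remaining sections are arranged as follows. Section 2 defines the classes of sets and gives two lemmas on coverage probabilities. Section 3 determines the critical dimensions. Section 4 treats ellipsoids, and Section 5 lists what is left open. The longer proofs are in the Appendix.

\section{Preliminary facts on confidence sets centered at the observation}

Let $X\sim\mathrm N_p(\theta,\sigma^2I_p)$ and $S\sim\sigma^2\chi^2_n$ be independent, with $\theta$ and $\sigma^2$ unknown and $n\ge1$. For $0<\alpha<1$ let $c$ be the $1-\alpha$ quantile of $F_{p,n}$, and put
$$
\kappa=\frac{pc}{n},\qquad \nu=\frac{\kappa}{1+\kappa},\qquad \rho=(n+p)\nu,\qquad
W=\frac{\|X\|^2}{S},\qquad w=\frac W\kappa .
$$
The usual set is $C_0=\{\theta:\|X-\theta\|^2\le\kappa S\}$. All confidence sets are assumed jointly measurable in $(X,S,\theta)$. We say that $C$ \emph{dominates} $C_0$ if
\begin{equation}\label{dom}
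\Vol(C)\le\Vol(C_0)\ \text{ for all }(X,S),\qquad
\Pr(\theta\in C)\ge1-\alpha\ \text{ for all }(\theta,\sigma^2),
\end{equation}
and one of these inequalities is strict on a set of positive Lebesgue measure. We call $C_0$ admissible in a class if no member of the class dominates it.

Let $\mathcal S$ be the class of confidence sets which are symmetric about $X$, that is, $C-X=X-C$. Let $\mathcal H_l$ be the space of homogeneous harmonic polynomials of degree $l$ on $\mathbb R^p$. For $k\ge2$ let $\mathcal C_k$ be the class of bounded convex confidence sets such that
$$
\int_C h(\theta-X)\,d\theta=0\qquad\text{for all }h\in\mathcal H_l,\quad 1\le l\le k-1 .
$$
The sphere $C_0$ belongs to all these classes. The sets in $\mathcal C_2$ have centroid $X$, and those in $\mathcal C_3$ have in addition a second moment matrix proportional to $I_p$. We impose convexity because otherwise a remote piece of arbitrarily small volume could put the centroid anywhere.

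For a measurable function $\Lambda=\Lambda(w)\ge1$ define
\begin{equation}\label{ell}
C(\Lambda)=\left\{\theta:\ \Lambda^{1/p}\left[\|X-\theta\|^2-\Bigl(1-\frac1\Lambda\Bigr)
\frac{\{X'(X-\theta)\}^2}{\|X\|^2}\right]\le\kappa S\right\},
\end{equation}
with $C(\Lambda)=C_0$ when $X=0$. This ellipsoid has center $X$ and the same volume as $C_0$. Its axis along $X$ is $\sqrt\Lambda$ times as long as the others. With a shrinkage estimator $\delta_\phi=(1-\phi(W)/W)X$ we associate
\begin{equation}\label{Lphi}
\Lambda_\phi=1+n\phi^2(W)/W .
\end{equation}
Then $C(\Lambda_\phi)$ is the equal-volume ellipsoid of \cite[Section 5.2]{Hara}, formed with center $X$ and with the matrix $(S/n)I_p+(X-\delta_\phi)(X-\delta_\phi)'$.

To compute coverage probabilities, put
$$
R^2=\|X-\theta\|^2+S,\qquad U=\frac{X-\theta}{\|X-\theta\|},\qquad
T=\log\frac{\|X-\theta\|^2}{\kappa S},\qquad \eta=\frac{\theta}{\sqrt\nu\,R}.
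$$
The variables $R,U,T$ are independent, $U$ is uniform on the unit sphere, and $T$ has density $g(t)\propto e^{pt/2}(1+\kappa e^t)^{-(n+p)/2}$. Moreover $X/\sqrt{\kappa S}=y_T$, where
$$
y_t=e^{t/2}U+\Bigl(\frac{1+\kappa e^t}{1+\kappa}\Bigr)^{1/2}\eta .
$$
With $\nu_t=\kappa e^t/(1+\kappa e^t)$ we have
\begin{equation}\label{deriv}
\frac{dy_t}{dt}=\frac{\nu_ty_t+(1-\nu_t)e^{t/2}U}{2},\qquad
\frac{g'(t)}{g(t)}=\frac{p-\rho\nu_t/\nu}{2}.
\end{equation}
The sphere $C_0$ covers $\theta$ when $T\le0$. Each set constructed below covers $\theta$ when $T\le\Delta(y_T,U)$, for some function $\Delta$. Its coverage probability is $1-\alpha+\E[\Gamma(\eta)]$, where for fixed $\eta$
$$
\Gamma(\eta)=\Pr\{T\le\Delta(y_T,U)\}-\Pr(T\le0).
$$
For $C(\Lambda)$ we have, with $w=\|y\|^2$,
\begin{equation}\label{Dell}
\Delta(y,u)=-\frac1p\log\Lambda-\log\Bigl\{1-\Bigl(1-\frac1\Lambda\Bigr)\frac{(u'y)^2}{w}\Bigr\}.
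\end{equation}
In what follows $A$ denotes a positive constant which may change from line to line, and $\nabla$ applied to a function of $(y,u)$ acts on $y$.

\begin{lemma}\label{lem:exp}
Suppose that $|\Delta|\le L$ and $\|\nabla^j\Delta(y,u)\|\le\eps(b+\|y\|^2)^{-(k+j)/2}$ for $j=0,1,2$, where $b\ge1$. Put $D(t)=\Delta(y_t,U)$ and $\delta=\eps(b+\|\eta\|^2)^{-k/2}$. Then $D(0)$ and $D'(0)$ are $O(\delta)$, and
$$
\frac{\Gamma(\eta)}{g(0)}=\E\Bigl[D(0)+D(0)D'(0)-\frac{\rho-p}{4}D(0)^2\Bigr]+O(\delta^3),
$$
uniformly in $\eps$, $b$ and $\eta$.
\end{lemma}

\begin{proof}
For $|t|\le L$ the ratio of $b+\|y_t\|^2$ to $b+\|\eta\|^2$ is bounded above and below, and the first two derivatives of $y_t$ are $O((b+\|\eta\|^2)^{1/2})$. Hence $|D|,|D'|,|D''|\le A\delta$ there. If $A\delta>1/2$ the expansion is trivial. Otherwise $t-D(t)$ is increasing on $[-L,L]$, so $\{t:t\le D(t)\}=(-\infty,\tau]$ with $\tau=D(\tau)=D(0)+D(0)D'(0)+O(\delta^3)$. By (\ref{deriv}), $\int_0^\tau g=g(0)\{\tau-(\rho-p)\tau^2/4+O(|\tau|^3)\}$. Averaging over $U$ gives the result.
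\end{proof}

Let $h_1,\ldots,h_m$ be a basis of $\mathcal H_k$ which is orthonormal for the law of $U$. The zonal harmonic $z_k(y,u)=m^{-1}\sum_jh_j(y)h_j(u)$ is invariant under simultaneous rotations and satisfies $z_k(y,y)=\|y\|^{2k}$. Write $(x)_k=x(x+1)\cdots(x+k-1)$.

\begin{lemma}\label{lem:mean}
Let $p\ge2$, let $\chi$ be smooth on $[0,\infty)$, and let $V$ have density proportional to $(1-\|v\|^2)^{k-1}$ on the unit ball. Then
$$
\E\bigl[\chi(\|\eta+U\|^2)\,z_k(\eta+U,U)\bigr]=\E\bigl[(\mathcal L_k\chi)(\|\eta+V\|^2)\bigr],
$$
where
$$
\mathcal L_k\chi(w)=\frac{w^{1-p/2}}{(p/2)_k}\,\frac{d^k}{dw^k}\bigl\{w^{p/2+k-1}\chi(w)\bigr\}.
$$
\end{lemma}

\begin{proof}
Hobson's formula \cite{Hobson} states that $h(\partial)\{\psi(\|v\|^2)\}=2^kh(v)\psi^{(k)}(\|v\|^2)$ for $h\in\mathcal H_k$. Apply it, in the sense of distributions, to $\psi(s)=(1-s)_+^{k-1}$, whose $k$th derivative is a multiple of the point mass at $1$. Integration by parts gives
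$$
\E[h(U)F(\eta+U)]=A_0\,\E[(h(\partial)F)(\eta+V)]
$$
for smooth $F$, with $A_0$ depending only on $p$ and $k$. The left side of the lemma is therefore $A_0\E[\Psi(\eta+V)]$, where $\Psi(y)=m^{-1}\sum_jh_j(\partial)\{h_j(y)\chi(\|y\|^2)\}$ is radial. For a test function $\psi$ on $(0,\infty)$, Hobson's formula gives
$$
\int\Psi(y)\psi(\|y\|^2)\,dy=(-2)^k\int\|y\|^{2k}\chi(\|y\|^2)\psi^{(k)}(\|y\|^2)\,dy .
$$
Integrating by parts in $w=\|y\|^2$ yields $\Psi=2^k(p/2)_k\mathcal L_k\chi$. Thus the lemma holds up to a constant factor, and for $\chi=1$ both sides equal one.
\end{proof}

For $k=2$ and $\|u\|=1$ we have $(u'y)^2-\|y\|^2/p=(1-1/p)z_2(y,u)$. Put
$$
v_p=\mathrm{Var}(U_1^2)=\frac{2(p-1)}{p^2(p+2)},\qquad Q(s)=p(p+2)-8(p+2)s+24s^2 .
$$
Direct differentiation gives
\begin{equation}\label{L2}
\Bigl(1-\frac1p\Bigr)\mathcal L_2\frac{1}{(w+b)^2}=\frac{v_p}{2(w+b)^2}\,Q\Bigl(\frac{w}{w+b}\Bigr).
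\end{equation}
Note that $Q(1)=(p-2)(p-4)$ and that $Q'(s)\le-8(p-4)$ on $[0,1]$.

\section{The critical dimensions}

\subsection{Admissibility of the usual sphere}

\begin{theorem}\label{th:adm}
Suppose that $C\in\mathcal C_k$ and $p\le2k$, or that $C\in\mathcal S$ and $p\le4$. If $C$ satisfies (\ref{dom}), then $\Vol(C\triangle C_0)=0$ for almost all $(X,S)$. In particular $C$ does not dominate $C_0$.
\end{theorem}

No equivariance is assumed, and the coverage inequality is needed for only one value of $\sigma^2$. The proof is in Appendix A. Its idea is that, on the boundary of $C_0$, the Taylor polynomial of degree $k-1$ of a prior density $\pi$ agrees with a harmonic polynomial of degree less than $k$. A set in $\mathcal C_k$ cannot profit from that part of the prior. Its Bayes gain is then governed by $\int\|\nabla^k\pi\|^2/\pi$, which can be made arbitrarily small when $p\le2k$.

\subsection{Improved convex sets}

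\begin{theorem}\label{th:inadm}
If $p>2k$, there is a set $C\in\mathcal C_k$ such that $\Vol(C)=\Vol(C_0)$ for all $(X,S)$ and $\Pr(\theta\in C)>1-\alpha$ for all $(\theta,\sigma^2)$.
\end{theorem}

\begin{proof}
We first solve the constraints exactly. For a function $F$ on the unit sphere let $K(F)=\{ru:\|u\|=1,\ 0\le r\le e^{F(u)/2}\}$. In polar coordinates, $f\in\mathcal H_l$ has the same integral over $K(F)$ as over the unit ball if and only if
\begin{equation}\label{constr}
\frac{2}{p+l}\,\E\bigl[f(U)\{e^{(p+l)F(U)/2}-1\}\bigr]=0 .
\end{equation}
Take $F=h+h^*$ with $h\in\mathcal H_k$ and $h^*\in\mathcal H_0\oplus\cdots\oplus\mathcal H_{k-1}$, and impose (\ref{constr}) for $0\le l<k$. By orthogonality, the linearization of the left side at $F=0$ is $\E[f(U)h^*(U)]$. The implicit function theorem gives a smooth solution $h^*=h^*(h)=O(\|h\|^2)$ for small $h$. The body $K(h+h^*(h))$ has the volume of the unit ball and vanishing harmonic moments of degrees $1,\ldots,k-1$. It is convex for small $h$, since its boundary is $C^2$-close to the unit sphere.

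Now put
$$
\chi(w)=\int_0^1(1-s)^{k-1}s^{p/2-1}(1+sw)^{-k}\,ds .
$$
Since $w^{p/2+k-1}\chi(w)=\int_0^w(w-x)^{k-1}x^{p/2-1}(1+x)^{-k}dx$, we have
\begin{equation}\label{Lchi}
\mathcal L_k\chi(w)=\frac{(k-1)!}{(p/2)_k}\,(1+w)^{-k}.
\end{equation}
Because $p>2k$, the integral $\int_0^1s^{p/2-1-k}ds$ is finite. With $1+sw\ge s(1+w)$ this gives $|\chi^{(j)}(w)|\le A(1+w)^{-k-j}$ for $j=0,1,2$.

For small $\eps>0$ let $h_y=\eps\chi(\|y\|^2)z_k(y,\cdot)$ and $\Delta(y,\cdot)=h_y+h^*(h_y)$. Then $\|\nabla^j\Delta\|\le A\eps(1+\|y\|^2)^{-(k+j)/2}$ for $j\le2$. The set
$$
C=X-\sqrt{\kappa S}\;K\bigl(\Delta(X/\sqrt{\kappa S},\cdot)\bigr)
$$
belongs to $\mathcal C_k$ and has the volume of $C_0$. Lemmas \ref{lem:exp} and \ref{lem:mean} and (\ref{Lchi}) give
$$
\Gamma(\eta)\ge(A^{-1}\eps-A\eps^2)(1+\|\eta\|^2)^{-k},
$$
which is positive for all $\eta$ when $\eps$ is small.
\end{proof}

\section{Improved ellipsoids centered at the observation}

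\subsection{The exact range of the elongation constant}

For $k=2$ the improvement can be made with an ellipsoid. Consider the estimators $\{1-d/(W+\kappa b)\}X$ with $d,b>0$, which are of the type introduced by Stein \cite{Stein56}. By (\ref{Lphi}) they correspond to
$$
\Lambda_{d,b}=1+\frac{nd^2W}{(W+\kappa b)^2}.
$$

\begin{theorem}\label{th:range}
Let $p\ge5$ and
$$
d_0^2=\frac{2(p-2)(p-4)(1+\kappa)}{n(n+p+4)} .
$$
\begin{enumerate}
\item[(i)] If $0<d\le d_0$, then for all sufficiently large $b$ the coverage probability of $C(\Lambda_{d,b})$ exceeds $1-\alpha$ at every $(\theta,\sigma^2)$.
\item[(ii)] If $d>d_0$, then for every $b>0$ it is less than $1-\alpha$ when $\|\theta\|/\sigma$ is large.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. Theorems \ref{th:adm}--\ref{th:range} answer the question of Section 1.

\begin{corollary}
Let $n\ge1$ and $0<\alpha<1$. Among ellipsoids centered at $X$, and also among all sets symmetric about $X$, the sphere $C_0$ is admissible if and only if $p\le4$. In $\mathcal C_k$ it is admissible if and only if $p\le2k$.
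\end{corollary}

\begin{remark}
The same proofs apply when $\sigma^2=1$ is known. One takes $\rho$ to be the $1-\alpha$ quantile of $\chi^2_p$, replaces $\kappa S$ by $\rho$, and uses $y_t=e^{t/2}U+\theta/\sqrt\rho$, $\nu=0$ and $g(t)\propto\exp(pt/2-\rho e^t/2)$. For $\Lambda=1+d^2\|X\|^2/(\|X\|^2+\rho b)^2$ the exact range is then $d^2\le2(p-2)(p-4)$, whatever the level.
\end{remark}

\subsection{An explicit condition and the positive-part Stein estimator}

Theorem \ref{th:range} does not say how large $b$ must be. The next condition is explicit and requires no smoothness of $\Lambda$. For $p\ge5$ put
$$
q_p=\frac{(p-1)(p-2)(p-4)}{p^2(p+2)},\qquad M=8+|\rho-p|+2\sqrt\rho,\qquad
b=\frac{400M}{q_p},\qquad K=\frac23\,pq_p .
$$

\begin{theorem}\label{th:explicit}
Let $p\ge5$, $0<a\le p^2/b$ and $\chi(w)=a/\{(w+b)(w+a+b)\}$. If
\begin{equation}\label{band}
-\log\{1-w\chi(w)\}\le\log\Lambda(w)\le(w+K)\chi(w)\qquad\text{for all }w>0,
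\end{equation}
then the coverage probability of $C(\Lambda)$ exceeds $1-\alpha$ at every $(\theta,\sigma^2)$.
\end{theorem}

The proof is in Appendix C. We apply the theorem to the positive-part Stein estimator, for which $\phi(W)=\min\{W,(p-2)/(n+2)\}$. Here (\ref{Lphi}) becomes
$$
\Lambda_+(w)=1+\min\Bigl(pcw,\ \frac{a_+}{w}\Bigr),\qquad a_+=\frac{n^2(p-2)^2}{(n+2)^2pc},
$$
and $\Lambda_+\le1+n\phi(W)\le p$.

\begin{corollary}\label{cor:JS}
Let $p\ge5$ and $c\ge1$. Define $\chi$ with $a=\min(a_+,p^2/b,2K)$, and put $\Lambda_+^{TR}=\min[\Lambda_+,\exp\{(w+K)\chi(w)\}]$. Then $C(\Lambda_+^{TR})$ dominates $C_0$. There is a number $p_0$, depending only on $\alpha$, such that for $p\ge p_0$ we have $\Lambda_+^{TR}=\Lambda_+$, so that $C(\Lambda_+)$ itself dominates $C_0$.
\end{corollary}

\begin{proof}
Put $x=w\chi(w)$. Then $x\le w/(w+b)$ and $x\le a/(w+a)$. Since $pc\ge1/b$ and $a\le a_+$, it follows that $x\le1-1/\Lambda_+$. Also
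$$
-\log(1-x)\le x+\frac{x^2}{2(1-x)}\le x\Bigl(1+\frac a{2w}\Bigr)\le(w+K)\chi(w).
$$
Hence $\Lambda_+^{TR}$ satisfies (\ref{band}).

Next let $p\to\infty$. All the following bounds are uniform in $n$. The number $\rho$ is the $1-\alpha$ quantile of $(n+p)\mathrm{Beta}(p/2,n/2)$, which has mean $p$ and variance at most $2p$. By Chebyshev's inequality $\rho-p=O(\sqrt p)$, and so $b=O(\sqrt p)$. The $F$ distributions form a tight family, so $c=O(1)$ and $p/A\le a_+\le p$. Since $K\sim2p/3$, eventually $a=a_+$. Using $\Lambda_+\le\min(1+a/w,p)$ and $(1+t)\log(1+t)\le t+t^2/2$ for $t\ge0$, we obtain
$$
\frac{\log\Lambda_+}{\chi(w)}=\Bigl\{\frac{w(w+a)}a+\frac{2bw}a+b+\frac{b^2}a\Bigr\}\log\Lambda_+
\le w+\frac a2+2b+\Bigl(b+\frac{b^2}a\Bigr)\log p .
$$
The right side is at most $w+p/2+O(\sqrt p\log p)$, which is eventually less than $w+K$.
\end{proof}

\begin{remark}
Every dominance result above is proved by showing that $\Gamma(\eta)>0$ for all $\eta$. These results therefore remain true when $S=\|Z\|^2$ and $(X-\theta,Z)$ has any spherically symmetric law on $\mathbb R^{p+n}$ with no atom at the origin. Cellier, Fourdrinier and Robert \cite{CFR} established robustness of this kind for point estimators.
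\end{remark}

\subsection{The cost of fixing the center in high dimensions}

We now compare $C(\Lambda_+)$ with all confidence sets of the usual volume, wherever they are centered. These include the recentered spheres and the equal-volume ellipsoids of Hara \cite{Hara}. Fix $\sigma^2$, and for $v>0$ let $\bar P_v(C)$ be the coverage probability of $C$ averaged over $\theta\sim\mathrm N_p(0,v\sigma^2I_p)$.

\begin{theorem}\label{th:oracle}
Let $p\ge5$ and $c\ge1$, and let $J$ be distributed as $(n+2)\chi^2_p/\{(p-2)\chi^2_n\}$ with independent chi-square variables. For every $v>0$ and every confidence set $C$ with $\Vol(C)\le\Vol(C_0)$,
$$
\bar P_v(C)\ \le\ \Pr\{F_{p,n}\le c(1+1/v)\}\ \le\ \bar P_v(C(\Lambda_+))+\E\min\Bigl(1,\frac{1+\log p+J^2}{\sqrt p}\Bigr).
$$
The last term tends to zero as $p\to\infty$, uniformly in $n$. It is $O(p^{-1/2}\log p)$ uniformly in $n\ge5$.
\end{theorem}

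\begin{proof}
Take $\sigma^2=1$ and put $B=1/(1+v)$. Then $X-\theta=BX+\sqrt{1-B}\,Z$, where $Z\sim\mathrm N_p(0,I_p)$ is independent of $(X,S)$. Among sets of a given volume, the ball centered at $(1-B)X$ has the largest posterior probability. Hence $\bar P_v(C)\le\Pr\{(1-B)\|Z\|^2\le\kappa S\}$, which is the first inequality.

Let $Z_1=X'Z/\|X\|$. By the Cauchy--Schwarz inequality,
$$
\frac{(B\|X\|+\sqrt{1-B}\,Z_1)^2}{\Lambda_+}\le\frac{B^2\|X\|^2}{\Lambda_+-1}+(1-B)Z_1^2 .
$$
The variable $J=(n+2)BW/(p-2)$ has the stated law, and
$$
\frac{B^2\|X\|^2}{\Lambda_+-1}=\frac Sn\max(B,J)^2\le\kappa S\,\frac{1+J^2}{p}.
$$
Thus the square bracket in (\ref{ell}) is at most $(1-B)\|Z\|^2+\kappa S(1+J^2)/p$. Also $\Lambda_+^{-1/p}\ge1-(\log p)/p$. Therefore $C(\Lambda_+)$ covers $\theta$ whenever
$$
(1-B)\|Z\|^2\le\kappa S(1-x),\qquad x=(1+\log p+J^2)/p .
$$
By Stirling's inequality, the density of $\log\|Z\|^2$ is at most $\sqrt{p/(4\pi)}\le\sqrt p/2$. If $x\le p^{-1/2}$, then $-\log(1-x)\le2x$. So, given $(X,S)$, the factor $1-x$ lowers the probability of the last event by at most $\min(1,x\sqrt p)$. This proves the second inequality. Finally, the laws of $J$ are tight in $(p,n)$, and $\E[J^2]$ is bounded for $n\ge5$.
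\end{proof}

For example, if $p,n\to\infty$ and $v=o(\sqrt{\min(p,n)})$, the average coverage of $C(\Lambda_+)$ tends to one. That of the sphere with the same center and volume remains $1-\alpha$.

\section{Concluding remarks}

We have shown that the Stein effect for confidence sets does not require moving the center. Fixing the center raises the first dimension of inadmissibility to five, and each further degree of harmonic moments that is held fixed raises it by two. By Corollary \ref{cor:JS} and Theorem \ref{th:oracle}, fixing the center costs asymptotically nothing in average coverage under the normal priors considered here.

The constants in Theorem \ref{th:explicit} are very conservative. For moderate $p$ the truncated ellipsoid is close to $C_0$, and the number $p_0$ produced by our proof is far beyond practical dimensions. The effect of the shape itself need not be small. When $p=n=10$, $\alpha=0.05$ and $\theta=0$, the set $C(\Lambda_+)$ covers $\theta$ if $W\Lambda_+^{-9/10}\le2.978$. This holds for all $W\le4.85$, so the coverage there exceeds $0.99$. We have not determined the moderate dimensions in which $C(\Lambda_+)$ dominates $C_0$ uniformly. We also leave open whether Theorem \ref{th:adm} remains true when only the expected volume is constrained.

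\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{th:adm}}

Take $\sigma^2=1$, and take $k=2$ if $C\in\mathcal S$. For $0<\eps\le1/4$ put
$$
N(x)=1+\|x\|^2,\qquad \pi(x)=\exp\{-N(x)^\eps\},\qquad \omega(x)=N(x)^{\eps-1/2}\le1 .
$$
The constants below do not depend on $\eps$, $x$ or $S$. Differentiation gives
\begin{equation}\label{prior}
\|\nabla\log\pi\|\le2\eps\omega,\qquad \|\nabla^j\pi\|\le A\eps\omega^j\pi\quad(1\le j\le k).
\end{equation}
We also have $\omega(x+z)\le(1+\|z\|)\omega(x)$. The function $\pi$ is integrable, and since $p\le2k$,
\begin{equation}\label{energy}
\eps^2\int\pi\omega^{2k}dx\le A\eps^2+A\eps^2\int_1^\infty e^{-N^\eps}N^{2k\eps}\,\frac{dN}N\le A\eps .
\end{equation}

Fix $X=x$ and $S$. Write $r=\sqrt{\kappa S}$, $\omega=\omega(x)$, $G=C-x$ and $f(z)=\pi(x+z)/\pi(x)$. Let $B_r$ be the ball of radius $r$ about the origin, $\varphi$ the standard normal density on $\mathbb R^p$, and $\varphi_r$ its value on $\|z\|=r$. We denote volume by $|\cdot|$. Define
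$$
I=\int(1_G-1_{B_r})f\varphi\,dz,\qquad
\mathcal D(G)=\int_{G\triangle B_r}|\varphi-\varphi_r|\,dz,\qquad
\mathcal D^*=\min\Bigl\{\frac{\mathcal D(G)}4,\frac{\varphi_r|B_r|}{10}\Bigr\}.
$$
Integrating the coverage inequality in (\ref{dom}) against $\pi(\theta)$ gives
\begin{equation}\label{bayes}
\E\int\pi(x)\,I\,dx\ge0,
\end{equation}
where the expectation is over $S$. Call $(x,S)$ \emph{regular} if $\eps\omega(1+r)^{2k}\le\delta_0$, where $\delta_0$ is a sufficiently small constant depending on $p$ and $k$. We claim that at regular points
\begin{equation}\label{claim}
I\le-\mathcal D^*+A\eps^2\omega^{2k}.
\end{equation}

\emph{Step 1: bounds on $f$.} Let $\Omega$ be the ball of radius $60p(1+r)$ about the origin. By (\ref{prior}), $|\log f(z)|\le\eps\omega(1+2\|z\|^2)$ for all $z$. At a regular point we therefore have $1/2\le f\le2$ on $\Omega$, and $f\varphi\le2\varphi_r\exp\{-(\|z\|^2-r^2)/3\}$ for $\|z\|\ge r$. In particular
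\begin{equation}\label{tails}
f\varphi\ge\frac{\varphi_r}2\ \text{ on }B_r,\qquad f\varphi\le2\varphi_r\ \text{ off }B_r,\qquad
f\varphi\le\frac{\varphi_r}{10}\ \text{ off }B_{r+3}.
\end{equation}

\emph{Step 2: subtracting a harmonic polynomial.} Let $f_0$ be the Taylor polynomial of $f$ at $0$ of degree $k-1$. By (\ref{prior}) and $k\ge2$,
$$
|f-f_0|\le\beta\|z\|^2\ \text{ on }\Omega,\qquad \beta=A\eps\omega^k(1+r)^{2k-2}.
$$
Each homogeneous polynomial of degree $j$ is a sum of terms $\|z\|^{2i}h_{j-2i}(z)$ with $h_{j-2i}\in\mathcal H_{j-2i}$. Replacing $\|z\|^{2i}$ by $r^{2i}$ in this expansion of $f_0$, we obtain a harmonic polynomial $h$ of degree less than $k$ and a polynomial $q$ with
$$
f_0=h+(\|z\|^2-r^2)q,\qquad |h-1|+|q|\le A\eps\omega(1+r)^k\ \text{ on }\Omega .
$$
Put $\ell=\bigl|\|z\|^2-r^2\bigr|$ and $H=2+\{60p(1+r)\}^2$. Regularity ensures that $h(0)>0$ and that $8H(|q|+\beta)\le1$ on $\Omega$. Thus on $\Omega$
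$$
|f-h|\le\frac{\ell}{8H}+\beta r^2,\qquad
|\varphi-\varphi_r|\ge\varphi_r(1-e^{-\ell/2})\ge\frac{\varphi_r\ell}{H}.
$$
The function $\varphi-\varphi_r$ is nonnegative on $B_r$ and negative outside. For any measurable $G'\subset\Omega$ it follows that
\begin{align}
\int(1_{G'}-1_{B_r})(f\varphi-\varphi_rh)\,dz
&\le\int_{G'\triangle B_r}\bigl\{-f|\varphi-\varphi_r|+\varphi_r|f-h|\bigr\}dz\notag\\
&\le-\frac{\mathcal D(G')}4+\varphi_r\int\Bigl(\beta r^2-\frac\ell{8H}\Bigr)_+dz\notag\\
&\le-\frac{\mathcal D(G')}4+A\eps^2\omega^{2k}.\label{local}
\end{align}
For the last line, note that the integrand is supported on the shell $\ell\le8H\beta r^2$, whose volume is at most $AH\beta r^p$, and that $\varphi_r$ times any polynomial in $r$ is bounded.

\emph{Step 3: the class $\mathcal C_k$.} If $|G|=0$, we may replace $G$ by the empty set. If $G\subset\Omega$, then $\int_Gh=h(0)|G|\le h(0)|B_r|=\int_{B_r}h$, and (\ref{local}) gives (\ref{claim}).

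Otherwise $G$ has positive volume, contains its centroid $0$, and contains a point $z_0\notin\Omega$. Consider a section of $G$ orthogonal to $z_0$. Its convex hull with $0$ and $z_0$ has volume at least $\|z_0\|/p$ times its area. So every such section has area at most $p|G|/\|z_0\|$, and
$$
|G\cap B_{r+3}|\le\frac{2(r+3)p|G|}{60p(1+r)}\le\frac{|B_r|}{10}.
$$
By (\ref{tails}),
$$
I=\int_{G\setminus B_r}f\varphi-\int_{B_r\setminus G}f\varphi
\le\varphi_r|B_r|\Bigl(\frac2{10}+\frac1{10}-\frac9{20}\Bigr)\le-\mathcal D^* .
$$

\emph{Step 4: the class $\mathcal S$.} Here $h(z)=1+z'\nabla f(0)$. The set $G'=G\cap\Omega$ is symmetric, so $\int(1_{G'}-1_{B_r})h=|G'|-|B_r|\le-|G\setminus\Omega|$. By (\ref{tails}) and (\ref{local}),
$$
I\le-\frac{\mathcal D(G')}4-\frac9{10}\varphi_r|G\setminus\Omega|+A\eps^2\omega^{2k}.
$$
Since $\mathcal D(G)\le\mathcal D(G')+\varphi_r|G\setminus\Omega|$, this proves (\ref{claim}).

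\emph{Step 5: conclusion.} At every point $f(z)\le e^{\|z\|}$ by (\ref{prior}), and so $I\le A$. At a point which is not regular we therefore have
$$
I\le A\{\eps\omega(1+r)^{2k}/\delta_0\}^{2k}\le A\eps^2\omega^{2k}(1+r)^{4k^2}.
$$
All moments of $r$ are finite. Combining this bound with (\ref{energy}), (\ref{bayes}) and (\ref{claim}) gives
$$
\E\int\pi(x)\,\mathcal D^*\,1\{(x,S)\text{ is regular}\}\,dx\le A\eps .
$$
As $\eps\to0$, every point is eventually regular and $\pi(x)\to e^{-1}$, while $\mathcal D^*$ does not depend on $\eps$. By Fatou's lemma $\mathcal D^*=0$ almost everywhere. Hence $|G\triangle B_r|=0$ almost everywhere.\hfill\qed

\section{Proof of Theorem \ref{th:range}}

Put $a=nd^2/\kappa$, $N=b+\|\eta\|^2$, $s=\|\eta\|^2/N$ and $\gamma(y)=\sqrt a\,y/(b+\|y\|^2)$. With $d$ fixed, the error terms below are uniform in $\eta$ and $b\ge1$. For a fixed $b<1$ they hold with constants depending on $b$. By (\ref{Dell}),
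$$
\Delta=\Bigl(1-\frac1p\Bigr)\log(1+\|\gamma\|^2)-\log\{1+\|\gamma\|^2-(u'\gamma)^2\}.
$$
This is a smooth even function of $\gamma$ which vanishes at $0$. Its terms of degrees two and four are
$$
\Delta_1=(u'\gamma)^2-\frac{\|\gamma\|^2}p,\qquad
\Delta_2=\frac12\{\|\gamma\|^2-(u'\gamma)^2\}^2-\frac{p-1}{2p}\|\gamma\|^4 .
$$
Since $\|\nabla^j\gamma\|\le A(b+\|y\|^2)^{-(1+j)/2}$ for $j\le3$, Lemma \ref{lem:exp} applies with $k=2$ and $\delta=O(1/N)$. For $\|y-\eta\|\le1$ we have $\Delta=\Delta_1+\Delta_2+O(N^{-3})$ and $\nabla\Delta=\nabla\Delta_1+O(N^{-5/2})$. Using (\ref{deriv}) we obtain
$$
\frac{\Gamma(\eta)}{g(0)}=\E\bigl[(\Delta_1+\Psi_0+\Psi_1)(\eta+U,U)\bigr]+O(N^{-3}),
$$
where
$$
\Psi_0=\Delta_2+\frac\nu2\Delta_1\,y'\nabla\Delta_1-\frac{\rho-p}4\Delta_1^2,\qquad
\Psi_1=\frac{1-\nu}2\Delta_1\,u'\nabla\Delta_1 .
$$

For $\Delta_1$ we use Lemma \ref{lem:mean} and (\ref{L2}), and expand around $\eta$. The linear term vanishes because $\E[V]=0$, so
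$$
\E[\Delta_1(\eta+U,U)]=\frac{av_p}{2N^2}Q(s)+O(N^{-3}).
$$
The function $\Psi_1$ is odd in $u$ and $\nabla\Psi_1=O(N^{-3})$. Hence $\E[\Psi_1(\eta+U,U)]=O(N^{-3})$. The function $\Psi_0$ is even in $u$ and $\nabla^2\Psi_0=O(N^{-3})$. Hence $\E[\Psi_0(\eta+U,U)]=\E[\Psi_0(\eta,U)]+O(N^{-3})$. At $y=\eta$ we have $\|\gamma\|^2=as/N$ and
$$
y'\nabla\Delta_1=(2-4s)\Delta_1,\qquad \E[\Delta_1^2]=v_p\|\gamma\|^4,\qquad
\E[\Delta_2]=-\frac p4v_p\|\gamma\|^4 .
$$
Collecting terms gives
\begin{equation}\label{main}
\frac{\Gamma(\eta)}{g(0)}=\frac{av_p}{4N^2}\,\Phi(s)+O(N^{-3}),\qquad
\Phi(s)=2Q(s)-as^2(\rho-4\nu+8\nu s).
\end{equation}
Since $\rho>4\nu$, we have $\Phi'(s)\le-16(p-4)$ on $[0,1]$. Moreover
$$
\Phi(1)=2(p-2)(p-4)-a\nu(n+p+4)=2(p-2)(p-4)(1-d^2/d_0^2).
$$

If $d\le d_0$, then $\Phi(s)\ge16(p-4)(1-s)=16(p-4)b/N$. By (\ref{main}),
$$
\Gamma(\eta)/g(0)\ge\{4(p-4)av_pb-A\}N^{-3},
$$
which is positive for all $\eta$ when $b$ is large. This proves (i).

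If $d>d_0$ and $b$ is fixed, then $\|\eta\|^4\Gamma(\eta)$ is bounded and has a negative limit as $\|\eta\|\to\infty$. We have $\|\theta\|^4\E[\Gamma(\eta)]=\nu^2\E[R^4\|\eta\|^4\Gamma(\eta)]$ and $\E[R^4]<\infty$. Dominated convergence proves (ii).\hfill\qed

\section{Proof of Theorem \ref{th:explicit}}

Fix $\eta$. Put $\mu=\|\eta\|$ and $\xi=U'\eta/\mu$, with $\xi=U_1$ if $\mu=0$. Write $w_t=\|y_t\|^2$ and $\mu_t^2=\mu^2(1+\kappa e^t)/(1+\kappa)$. By (\ref{Dell}) and (\ref{band}), $\Delta(y_t,U)\ge D(t):=\chi(w_t)H(t)$, where
$$
H(t)=(U'y_t)^2-\frac{w_t+K}p
=\Bigl(1-\frac1p\Bigr)(e^t+2e^{t/2}\mu_t\xi)+\mu_t^2\Bigl(\xi^2-\frac1p\Bigr)-\frac Kp .
$$
Hence $\Gamma(\eta)\ge g(0)\E[G]$, where $G=\{\Pr(T\le D(T)\mid U)-\Pr(T\le0)\}/g(0)$. Note that $M\ge8$, $b\ge400M$ and $K\le p$.

\emph{Step 1: three bounds.} We have $\chi\le1/b$ and $w\chi\le a/(a+b)\le\frac12\sqrt{a/b}\le p/(2b)$. Therefore
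\begin{equation}\label{b1}
D(t)\ge-\frac3{2b}\ge-\frac1{4M}\qquad\text{for all }t .
\end{equation}

Now let $|t|\le1/M$. Then $|\nu_t/\nu-1|\le e^{|t|}-1\le2/M\le\rho^{-1/2}$. By (\ref{deriv}), $|g'/g|\le M/2$ on this interval, and so
\begin{equation}\label{b2}
|g(t)/g(0)-1|\le M|t| .
\end{equation}

Put $\bar H=1+2\mu|\xi|+\mu^2|\xi^2-1/p|$ and $L=\chi(w_0)\bar H$. Each of $e^t$, $e^{t/2}\mu_t$ and $\mu_t^2$ differs from its value at $0$ by a factor between $e^{-|t|}$ and $e^{|t|}$. Thus $|H(t)-H(0)|\le(e^{|t|}-1)\bar H$, and also $|H(0)|\le\bar H$. By (\ref{deriv}), $|dw_t/dt|\le\max(w_t,e^{t/2}\sqrt{w_t})\le w_t+b$, so that $|d\log\chi(w_t)/dt|\le2$. Consequently
\begin{equation}\label{b3}
|D(0)|\le L,\qquad |D(t)-D(0)|\le(e^{3|t|}-1)L\le4L|t| .
\end{equation}

\emph{Step 2: the gain in each direction.} We show that
\begin{equation}\label{gain}
G\ge D(0)-4ML^2 .
\end{equation}
If $L\ge1/(2M)$, then (\ref{b1}) and (\ref{b2}) give $G\ge-1/(2M)\ge-L\ge D(0)-4ML^2$.

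If $L<1/(2M)$, put $\tau=D(0)-8L^2$. Then $|\tau|\le3L/2<1/M$. The function $t+4L|t|$ is increasing and is at most $D(0)$ at $t=\tau$. By (\ref{b1}) and (\ref{b3}), every $t\le\tau$ therefore satisfies $t\le D(t)$. By (\ref{b2}),
$$
G\ge\tau-M\tau^2/2\ge D(0)-(8+9M/8)L^2,
$$
and (\ref{gain}) follows.

\emph{Step 3: averaging.} Put $\chi_*=\chi(\mu^2)$. The gradient of $\log\chi(\|y\|^2)$ has norm at most $2/\sqrt b<0.036$. Hence $0.96\chi_*\le\chi(\|y\|^2)\le1.04\chi_*$ for $\|y-\eta\|\le1$. Since $\chi(w)=\int_b^{a+b}(w+x)^{-2}dx$ and $Q\ge Q(1)$ on $[0,1]$, (\ref{L2}) gives $(1-1/p)\mathcal L_2\chi\ge q_p\chi$. By Lemma \ref{lem:mean},
$$
\E[D(0)]\ge\Bigl(0.96\,q_p-1.04\,\frac Kp\Bigr)\chi_*\ge0.26\,q_p\chi_* .
$$
On the other hand $\E[\xi^2]=1/p$ and $v_p\le2/p^2$, so
$$
\E[\bar H^2]\le3\Bigl(1+\frac{4\mu^2}p+\frac{2\mu^4}{p^2}\Bigr)\le9+\frac{12\mu^4}{p^2}.
$$
As $\chi_*\le1/b$ and $\mu^4\chi_*\le a\le p^2/b$, we obtain
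$$
4M\,\E[L^2]\le4M(1.04)^2\,\frac{21}b\,\chi_*\le0.23\,q_p\chi_* .
$$
By (\ref{gain}), $\Gamma(\eta)\ge0.03\,g(0)\,q_p\,\chi(\|\eta\|^2)>0$ for every $\eta$.\hfill\qed

\begin{thebibliography}{99}

\bibitem{AK} W.~Abeysekera and P.~Kabaila. Optimized recentered confidence spheres for the multivariate normal mean. \emph{Electron. J. Stat.}, 11:1798--1826, 2017.

\bibitem{Berger} J.~O. Berger. A robust generalized Bayes estimator and confidence region for a multivariate normal mean. \emph{Ann. Statist.}, 8:716--761, 1980.

\bibitem{Blyth} C.~R. Blyth. On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.}, 22:22--42, 1951.

\bibitem{Brown66} L.~D. Brown. On the admissibility of invariant estimators of one or more location parameters. \emph{Ann. Math. Statist.}, 37:1087--1136, 1966.

\bibitem{Brown79} L.~D. Brown. A heuristic method for determining admissibility of estimators, with applications. \emph{Ann. Statist.}, 7:960--994, 1979.

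\bibitem{Carter} R.~A.~L. Carter, M.~S. Srivastava, V.~K. Srivastava and A.~Ullah. Unbiased estimation of the MSE matrix of Stein-rule estimators, confidence ellipsoids, and hypothesis testing. \emph{Econometric Theory}, 6:63--74, 1990.

\bibitem{CH} G.~Casella and J.~T.~G. Hwang. Shrinkage confidence procedures. \emph{Statist. Sci.}, 27:51--60, 2012.

\bibitem{CFR} D.~Cellier, D.~Fourdrinier and C.~Robert. Robust shrinkage estimators of the location parameter for elliptically symmetric distributions. \emph{J. Multivariate Anal.}, 29:39--52, 1989.

\bibitem{Efron} B.~Efron. Minimum volume confidence regions for a multivariate normal mean vector. \emph{J. Roy. Statist. Soc. Ser. B}, 68:655--670, 2006.

\bibitem{FW} D.~Fourdrinier and M.~T. Wells. On improved loss estimation for shrinkage estimators. \emph{Statist. Sci.}, 27:61--81, 2012.

\bibitem{Hara} H.~Hara. Improved estimation of the MSEs and the MSE matrices for shrinkage estimators of multivariate normal means and their applications. arXiv:0710.1171, 2007.

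\bibitem{Hobson} E.~W. Hobson. \emph{The Theory of Spherical and Ellipsoidal Harmonics}. Cambridge University Press, 1931.

\bibitem{HC} J.~T. Hwang and G.~Casella. Minimax confidence sets for the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 10:868--881, 1982.

\bibitem{Johnstone} I.~Johnstone. On inadmissibility of some unbiased estimates of loss. In \emph{Statistical Decision Theory and Related Topics IV}, vol.~1, pages 361--379. Springer, 1988.

\bibitem{Joshi67} V.~M. Joshi. Inadmissibility of the usual confidence sets for the mean of a multivariate normal population. \emph{Ann. Math. Statist.}, 38:1868--1875, 1967.

\bibitem{Joshi69} V.~M. Joshi. Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. \emph{Ann. Math. Statist.}, 40:1042--1067, 1969.

\bibitem{LB} K.~L. Lu and J.~O. Berger. Estimated confidence procedures for multivariate normal means. \emph{J. Statist. Plann. Inference}, 23:1--19, 1989.

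\bibitem{RC} C.~Robert and G.~Casella. Improved confidence statements for the usual multivariate normal confidence set. In \emph{Statistical Decision Theory and Related Topics V}, pages 351--368. Springer, 1994.

\bibitem{Shinozaki} N.~Shinozaki. Improved confidence sets for the mean of a multivariate normal distribution. \emph{Ann. Inst. Statist. Math.}, 41:331--346, 1989.

\bibitem{Stein56} C.~Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol.~1, pages 197--206, 1956.

\bibitem{Stein62} C.~Stein. Confidence sets for the mean of a multivariate normal distribution. \emph{J. Roy. Statist. Soc. Ser. B}, 24:265--296, 1962.

\bibitem{TB} Y.-L. Tseng and L.~D. Brown. Good exact confidence sets for a multivariate normal mean. \emph{Ann. Statist.}, 25:2228--2258, 1997.

\end{thebibliography}

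\end{document}
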